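# COUNT THE VALUES, SKETCH THE DYNAMICS: A UNIFIED FRAMEWORK FOR NEARLY LINEAR MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In linear contextual bandits, regret can be bounded by counting the reward sequences that the environment may follow. We extend this principle to episodic reinforcement learning and show that only the optimal action-value functions need to be counted finely. Consider $T$ episodes of horizon $H$ with known $d$-dimensional features. Suppose that the $Q^*$ sequence is fixed in advance and lies in a known class of sequences of linear functions with an $\epsilon$-net of size $N$. Suppose also that the episodes split into $L$ unknown stretches, on each of which the transitions stay within $1/\mathrm{poly}(d,H,\log T)$ of one linear kernel. For every fixed $\alpha>0$, we give a computationally inefficient algorithm with expected regret
$$\widetilde{\mathcal O}\big(H^{5/2}(\sqrt{dT\log N}+T\sqrt d\,\epsilon)\big)+\mathrm{poly}(d,H,\log T)\,T^{\alpha}L,$$
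where both polynomials have degree $\mathcal O(1/\alpha)$. Thus, when $Q^*$ is linear, transition misspecification below an inverse polynomial threshold causes no linear regret, and changes of the transitions cost only additively. We derive bounds for misspecified, non-stationary and lifelong problems. A lower bound shows that the linear dependence on $L$ is necessary, up to polynomial factors in $d$ and $H$, for $L$ up to $2^{\Omega(\min\{d,H\}^{1/6})}$.

## 1 INTRODUCTION

Linear Markov decision processes (MDPs) are the standard extension of linear contextual bandits to long horizons (Jin et al., 2020). Like bandits, they have misspecified, non-stationary and lifelong variants.

For bandits, these variants have a common treatment. The paper *The Power of Feel-Good Thompson Sampling: A Unified Framework for Linear Bandits*, cited below as [FGTS.LP], adapts the algorithm of Zhang (2021) to sequences of linear functions. It proves
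$$\mathbb E[\mathrm{Regret}(T)]\le\mathcal O\big(\sqrt{dT\log N}+T\sqrt d(\epsilon+\zeta)\big),\tag{1}$$
where $N$ is the size of an $\epsilon$-net of the feasible sequences and $\zeta$ is the misspecification. Each variant then reduces to a covering calculation.

In an MDP, the natural object to count is $Q^*$, since it determines the optimal behavior. Existing analyses, however, treat errors in the transitions like errors in the values. A transition error $\xi$ costs $\xi T$, and a total transition variation $B$ costs $B^{1/3}T^{2/3}$ or more. These terms appear even when $Q^*$ is exactly linear and never changes. Some assumption on the transitions is needed, because linearity of $Q^*$ alone permits exponentially hard problems (Weisz et al., 2021; Wang et al., 2021). This leads to the following question:

**How much must be assumed about the transitions for the entropy of $Q^*$ to govern the regret?**

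We show that a coarse description suffices, and that its complexity enters additively.

**Theorem 1.1** (General bound, informal)**.** *Fix $\alpha>0$. Suppose the $Q^*$ sequence is within a known distance $\zeta$ of a fixed member of a class of linear sequences with an $\epsilon$-net of size $N$. Suppose the episodes form $L$ stretches, on each of which the transitions are within $(2dH\log T)^{-\mathcal O(1/\alpha)}$ of one linear kernel. Then an algorithm that knows neither the stretches nor $L$ achieves*
$$\mathbb E[\mathrm{Regret}(T)]\le\widetilde{\mathcal O}\Big(H^{5/2}\big(\sqrt{dT\log N}+T\sqrt d(\epsilon+\zeta)\big)\Big)+(2dH\log T)^{\mathcal O(1/\alpha)}\,T^{\alpha}L.$$

Rewards need not be linear, and initial states may be adversarial. For $H=1$ the last term is absent, and we recover (1) up to logarithms. The main consequences are as follows.

- **Small transition errors are harmless.** If $Q^*$ is fixed and linear, regret is of order $\sqrt T$ whenever the transitions stay in an inverse polynomial neighborhood of a linear kernel. They may move adversarially within it in every episode. No gap assumption is used.
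- **Transition changes cost additively.** In linear MDPs, transition variation $B$ adds $\mathrm{poly}(d,H,\log T)\,T^\alpha(1+B)$ to the bound determined by the $Q^*$ class.
- **Tasks need to share only their values.** For $M$ linear MDPs whose $Q^*$ functions share a rank-$k$ representation, the leading term is $\widetilde{\mathcal O}(H^3(d\sqrt{kT}+\sqrt{dkMT}))$. Their transitions may be unrelated.
- **The additive term is necessary.** Even for exactly linear MDPs with fixed rewards and fixed $Q^*$, regret can be $L/\mathrm{poly}(d,H)$, for $L$ up to $2^{\Omega(\min\{d,H\}^{1/6})}$.

The results are statistical. The algorithm is not computationally efficient, and we have not optimized the powers of $H$.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\widetilde{\mathcal O}$ hides logarithmic factors. The map $\mathrm{clip}_a$ truncates to $[-a,a]$. For a kernel $\mathbb P$, we write $\mathbb Pg(s,a)=\sum_{s'}\mathbb P(s'|s,a)g(s')$.

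## 2 RELATED WORK

**Misspecified Linear MDPs.** The regret bounds of Jin et al. (2020) and Zanette et al. (2020) contain $T$ times the model error or the inherent Bellman error. Zhang et al. (2024) avoid such a term when the error is small relative to the minimum action gap. With linear $Q^*$ and unrestricted transitions, exponential lower bounds hold (Weisz et al., 2021, 2022; Wang et al., 2021). We know of no earlier polynomial $\sqrt T$ guarantee for linear $Q^*$ throughout an inverse polynomial neighborhood of the linear kernels.

**Non-Stationary Linear MDPs.** Let $\Delta$ be the total variation of rewards and transitions. Methods that forget old data achieve order $\Delta^{1/4}T^{3/4}$ (Touati & Vincent, 2020; Zhou et al., 2022; Wang et al., 2026). Wei & Luo (2021) achieve order $\Delta^{1/3}T^{2/3}$ without knowing $\Delta$, in a model where changes of the initial state also count as variation. These bounds do not distinguish changes that move $Q^*$ from those that do not.

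**Multi-Task Linear MDPs.** Hu et al. (2021) exploit a shared representation under a joint inherent Bellman error condition, which ties the transitions of all tasks to that representation. We require sharing only for $Q^*$.

**Techniques.** The saddle-point step of our algorithm is exploration by optimization (Lattimore & György, 2021; Foster et al., 2022; Xu & Zeevi, 2023), applied to value hypotheses as in Liu et al. (2025). Treating transition error on a *difference* of value functions as a lower-order term, through a $(1+1/H)$ recursion, goes back to Azar et al. (2017). Our forecaster uses the disagreement-filtered loss of Amortila et al. (2024). Lemma B.3 is a version for pairs of the outlier removal of Dunagan & Vempala (2004). The main new step is Lemma B.4.

## 3 THE PROPOSED FRAMEWORK

### 3.1 PROBLEM SETUP

States lie in disjoint layers $\mathcal S_1,\dots,\mathcal S_H$, followed by a terminal state of value zero. State and action sets are finite, but their sizes never enter the bounds. The learner knows features $\phi(s,a)\in\mathbb R^d$.

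An MDP $\mathcal M$ specifies the law of the reward and next state at every pair $(s,a)$. Its transition kernel is $\mathbb P_{\mathcal M}$. Rewards lie in $\{0,1\}$; rewards in $[0,1]$ can be rounded at random. We consider MDPs normalized so that $Q^*_{\mathcal M}\le1$.

In episode $t\in[T]$, where $T\ge3$, the environment chooses an MDP $\mathcal M_t$, an initial state $s_1^t$, and a task label $m_t\in[M]$. These choices may depend on earlier episodes. The learner sees $s_1^t$ and $m_t$, chooses a policy $\pi_t$, and observes one trajectory. Its regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(V^*_{\mathcal M_t}(s_1^t)-V^{\pi_t}_{\mathcal M_t}(s_1^t)\big).$$
Except in the lifelong setting, one can take $M=1$.

Let $\mathcal F$ consist of the $[0,1]$-valued functions of the form $f(s,a)=\langle\phi(s,a),\theta_h\rangle$ for $s\in\mathcal S_h$. Put $V_f(s)=\max_af(s,a)$. A *hypothesis* is a map $F:[T]\times[M]\to\mathcal F$. The learner knows a class $\mathcal H$ of hypotheses and a number $\zeta\ge0$.

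**Assumption 3.1.** *There is $F^*\in\mathcal H$, fixed before the interaction, such that $\|Q^*_{\mathcal M_t}-F^*(t,m_t)\|_\infty\le\zeta$ for all $t$.*

A *linear kernel* has the form $\mathbb P^\circ(s'|s,a)=\langle\phi(s,a),\mu(s')\rangle$ and may be signed. The distance between two kernels is the maximum of $\|\mathbb P(\cdot|s,a)-\mathbb P^\circ(\cdot|s,a)\|_1$ over pairs in layers $h<H$.

**Definition 3.1** (Coarse count)**.** *A $\delta_0$-stretch is a set of consecutive episodes of one task whose kernels all lie within distance $\delta_0$ of a single linear kernel. Let $L(\delta_0)$ be the least number of $\delta_0$-stretches that partition $[T]$, or $\infty$ if there is no such partition.*

### 3.2 SPECIFIC EXAMPLES

**Misspecified transitions.** If $M=1$ and all kernels are within $\delta_0$ of one linear kernel, then $L(\delta_0)=1$. Their total variation can be of order $\delta_0T$.

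**Non-stationary transitions.** Suppose each kernel is within $\delta_0/2$ of some linear kernel. Let $B$ be the sum of distances between successive kernels of the same task. Start a new stretch whenever the kernel is more than $\delta_0/2$ from the first kernel of the current stretch. This gives
$$L(\delta_0)\le M+2B/\delta_0.\tag{2}$$

**Lifelong learning.** If each task has its own fixed linear kernel, then $L(\delta_0)\le M$, however the tasks are interleaved.

## 4 VALUE COUNTING WITH A COARSE FORECAST

### 4.1 HYPOTHESES, TESTS AND THEIR COVERINGS

Let $\mathcal H_\epsilon$ be a finite set of hypotheses that approximates each member of $\mathcal H$ within $\epsilon$, uniformly over $(t,m,s,a)$. Let $N\ge\max\{3,|\mathcal H_\epsilon|\}$.

Let $\mathcal L_h$ be the linear functions on layer $h$ with sup norm at most one. By the volume bound, every subset of $\mathcal L_h$ contains an $r$-net of itself of size at most $(3/r)^d$, for $r\le1$.

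In each layer, express the features in a maximum-volume basis chosen among them, padding with zeros if necessary. Then $\|\phi\|_\infty\le1$, and each function in $\mathcal L_h$ has a coefficient vector in $[-1,1]^d$.

Let $\mathcal C=\{2^{-j}:0\le j\le\lceil\log_2T\rceil\}$ be a set of *scales*. Given $\alpha\in(0,1]$, define
$$\begin{gathered}K=\sqrt{4dH|\mathcal C|\log(1+4dT^2)},\qquad\Gamma=81KH^2,\\ \delta=(54KH)^{-1-1/\alpha},\qquad\delta_0=\frac{\delta}{48\sqrt{d\log(1+T)}},\\ \kappa=\sqrt{\frac{\log N}{T}}+\epsilon+\zeta,\qquad\eta=\frac\kappa\Gamma,\qquad\lambda=\frac{2H^2}{\delta\kappa^\alpha}.\end{gathered}\tag{3}$$

The *tests* for layer $h$ are the functions
$$s'\mapsto\mathrm{clip}_1\big((V_f(s')-V_{f'}(s'))/c\big),\qquad f,f'\in\mathcal F,\ c\in\mathcal C,$$
on the next layer. Let $\mathcal G_h$ be a $\delta$-net of this family, contained in it. Approximating $f$ and $f'$ within $\delta/(4T)$ shows that we can take $|\mathcal G_h|\le|\mathcal C|(12T/\delta)^{2d}$. Note that $\mathcal G_H=\{0\}$.

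**Definition 4.1** (Forecasts and misses)**.** *A forecast assigns a function $\hat g\in\mathcal L_h$ to every $g\in\mathcal G_h$, with $\hat g=0$ when $h=H$. A pair $(s,a)$ in layer $h$ is a miss in $\mathcal M$ if $|\mathbb P_{\mathcal M}g-\hat g|(s,a)>\delta$ for some $g\in\mathcal G_h$. Let $\mathrm{miss}_{\mathcal M}(\pi)$ be the expected number of misses visited by $\pi$.*

### 4.2 THE ALGORITHM

We first describe the forecast. Let $\mathcal W_h\subseteq\mathcal L_h$ be a $\delta_0$-net of size at most $(3/\delta_0)^d$. Set $\beta=8\log\big(HT^3\max_h|\mathcal G_h||\mathcal W_h|^2\big)$.

Fix $h<H$ and $g\in\mathcal G_h$. For a past episode $i$, put $z_i=(s_h^i,a_h^i)$ and $y_i=g(s^i_{h+1})$. For $w,w'\in\mathcal W_h$, define
$$Z_i(w,w')=\mathbb 1\{|w-w'|(z_i)\ge12\delta_0\}\big[(w(z_i)-y_i)^2-(w'(z_i)-y_i)^2\big].$$
We say that $w$ *survives* a set $I$ of episodes if $\sum_{i\in I}Z_i(w,w')\le\beta$ for every $w'\in\mathcal W_h$. Let $n(w)$ be the largest $n$ such that $w$ survives the last $j$ episodes of the current task for every $j\le n$. The forecast $\hat g$ is a maximizer of $n(w)$.

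---

**Algorithm 1** Value counting with a coarse forecast

Let $q_1$ be uniform on $\mathcal H_\epsilon$. For $t=1,\dots,T$:

1. Observe $s_1^t$ and $m_t$, and compute the forecast.
2. Let $\mathcal Z_t$ be the set of pairs $(\mathcal M,F)$ with $F\in\mathcal H_\epsilon$ and $\|Q^*_{\mathcal M}-F(t,m_t)\|_\infty\le\epsilon+\zeta$.
3. Choose a distribution $p$ over deterministic Markov policies, and for each policy $\pi$ and trajectory $o$ a distribution $u(\cdot|\pi,o)\ge q_t/2$ on $\mathcal H_\epsilon$, to minimize
$$\sup_{(\mathcal M,F)\in\mathcal Z_t}\mathbb E_{\pi\sim p}\Big[V^*_{\mathcal M}(s_1^t)-V^\pi_{\mathcal M}(s_1^t)-\lambda\,\mathrm{miss}_{\mathcal M}(\pi)-\frac1\eta\mathbb E_{o\sim\mathcal M,\pi}\log\frac{u(F|\pi,o)}{q_t(F)}\Big].\tag{4}$$
4. Play $\pi_t\sim p$, observe $o_t$, and set $q_{t+1}=u(\cdot|\pi_t,o_t)$.

---

### 4.3 COMPARISON WITH EXISTING ALGORITHMS

**Comparison with FGTS.LP.** Both algorithms keep weights on sequences of linear functions. In a bandit, all hypotheses predict the same observed reward, so their squared losses can be compared. In an MDP, hypothesis $f$ predicts its own target $r+V_f(s')$. The forecast supplies approximate means of the differences between these targets.

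**Comparison with least-squares value iteration.** That method estimates Bellman backups to the accuracy desired for the final policy. Our forecast keeps the same accuracy $\delta$ throughout. Because the tests are rescaled, its error shrinks as the hypotheses come to agree.

## 5 MAIN RESULTS

**Theorem 5.1.** *Let $\alpha\in(0,1]$ and use the parameters in (3). Under Assumption 3.1, Algorithm 1 satisfies*
$$\begin{aligned}\mathbb E[\mathrm{Regret}(T)]\le{}&\mathcal O\big(H^{5/2}\log^2(dT)\big)\Big(\sqrt{dT\log N}+T\sqrt d(\epsilon+\zeta)\Big)\\&+(2dH\log T)^{\mathcal O(1/\alpha)}\,\kappa^{-\alpha}\,\mathbb E[L(\delta_0)].\end{aligned}$$
*The implied constants are absolute, and $\kappa^{-\alpha}\le T^{\alpha/2}$. For $H=1$, the second line can be omitted.*

The first line depends only on the value class. The transitions enter only through their coarse count.

### 5.1 IMPLICATIONS TO LINEAR MDP VARIANTS

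We take $\zeta=0$ below. A positive $\zeta$ adds $\widetilde{\mathcal O}(H^{5/2}T\sqrt d\,\zeta)$. For fixed $\alpha$, write $\mathsf D=\mathrm{poly}(d,H,\log T)\,T^{\alpha/2}\,\mathbb E[L(\delta_0)]$ for the cost of the dynamics.

#### 5.1.1 MISSPECIFIED TRANSITIONS

**Corollary 5.1.** *Suppose all episodes have the same $Q^*\in\mathcal F$. There is a threshold $\delta_0=\widetilde\Theta(d^{-2}H^{-9/2})$ such that, if all kernels lie within $\delta_0$ of one linear kernel, then*
$$\mathbb E[\mathrm{Regret}(T)]\le\widetilde{\mathcal O}\big(dH^3\sqrt T+\mathrm{poly}(d,H)\,T^{1/4}\big).$$
*With the larger threshold $\widetilde\Theta(d^{-3/2}H^{-3})$, regret $\widetilde{\mathcal O}(\mathrm{poly}(d,H)\sqrt T)$ is achievable. Both thresholds hide powers of $\log(dT)$.*

#### 5.1.2 NON-STATIONARY VALUES

**Corollary 5.2.** *Suppose the $Q^*$ sequence lies in $\mathcal F$ and is fixed in advance. If it switches at most $S$ times, with $S$ known, then*
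$$\mathbb E[\mathrm{Regret}(T)]\le\widetilde{\mathcal O}\big(dH^3\sqrt{(S+1)T}\big)+\mathsf D.$$
*If instead $\sum_{t\ge2}\|Q^*_{\mathcal M_t}-Q^*_{\mathcal M_{t-1}}\|_\infty\le P$, with $P$ known, then*
$$\mathbb E[\mathrm{Regret}(T)]\le\widetilde{\mathcal O}\big(dH^3\sqrt T+d^{5/6}H^{17/6}P^{1/3}T^{2/3}\big)+\mathsf D.$$

For example, consider linear MDPs with fixed $Q^*$ and transition variation $B\le T^{1/2-c}$, for a constant $c>0$. By (2), the regret is $\widetilde{\mathcal O}(\mathrm{poly}(d,H)\sqrt T)$. The usual variation-budget model is also covered.

**Corollary 5.3.** *Consider a sequence of linear MDPs fixed in advance. Suppose the sup-norm variation of the mean rewards plus the variation $B$ of the kernels is at most a known $\Delta\le T$. Then, even with adaptively chosen initial states,*
$$\mathbb E[\mathrm{Regret}(T)]\le\widetilde{\mathcal O}\big(\mathrm{poly}(d,H)(\sqrt T+\Delta^{1/3}T^{2/3})\big).$$

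#### 5.1.3 LIFELONG LEARNING WITH A SHARED VALUE REPRESENTATION

**Corollary 5.4.** *Suppose each of the $M$ tasks is a fixed linear MDP. Suppose that, in each layer, their $Q^*$ functions span a space of dimension at most a known $k$. For any interleaving of the tasks and any fixed $\alpha\in(0,1]$,*
$$\mathbb E[\mathrm{Regret}(T)]\le\widetilde{\mathcal O}\big(H^3(d\sqrt{kT}+\sqrt{dkMT})+\mathrm{poly}(d,H)\,MT^{\alpha/2}\big).$$

In Corollaries 5.1, 5.2 and 5.4, the leading terms equal the bandit bounds of [FGTS.LP] up to logarithms and powers of $H$.

### 5.2 THE COST OF CHANGING TRANSITIONS

**Proposition 5.1** (Lower bound)**.** *For every sufficiently large $n$, there are features with $d,H=\mathcal O(n^6)$, at most $2^n$ actions per state, and $2^n$ functions $f_w\in\mathcal F$ with the following property. For every integer $1\le T_0\le\min\{T,2^{n/2}\}$ and every algorithm, there is a sequence of exactly linear MDPs such that:*

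- *all episodes have the same known reward function and the same $Q^*\in\{f_w\}$;*
- *the kernel changes fewer than $T_0$ times, so $L(0)\le T_0$ and $B\le2T_0$;*
- *the expected regret is $\Omega(T_0/n^{11})$.*

Take $T=T_0=\lfloor2^{n/2}\rfloor$. Then the factor $T^{\alpha}L$ in Theorem 1.1 cannot be replaced by $T^\alpha L^{1-c}$ for any constant $c>\alpha$. In particular, counting $Q^*$ alone does not suffice, even in linear MDPs.

## 6 CONCLUSION AND FUTURE WORK

The counting bound for linear bandits extends to MDPs with nearly linear transitions. Values must be counted to the target accuracy. Transitions need only be counted to inverse polynomial accuracy, and their count enters additively.

We do not know whether the factor $T^\alpha$ can be removed while keeping polynomial constants. The largest tolerable transition error and the existence of an efficient algorithm also remain open.

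## REFERENCES

[FGTS.LP] The power of feel-good Thompson sampling: A unified framework for linear bandits. Manuscript.

P. Amortila, T. Cao, A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. COLT, 2024.

M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.

J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.

D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.

J. Hu, X. Chen, C. Jin, L. Li, L. Wang. Near-optimal representation learning for linear bandits and linear RL. arXiv:2102.04132, 2021.

C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.

T. Lattimore, A. György. Mirror descent and the information ratio. COLT, 2021.

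H. Liu, C.-Y. Wei, J. Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025.

A. Touati, P. Vincent. Efficient learning in non-stationary linear Markov decision processes. Preprint, 2020.

J. Wang, P. Zhao, Z.-H. Zhou. Revisiting weighted strategy for non-stationary parametric bandits and MDPs. arXiv:2601.01069, 2026.

Y. Wang, R. Wang, S. Kakade. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. NeurIPS, 2021.

C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. arXiv:2102.05406, 2021.

G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.

G. Weisz, C. Szepesvári, A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. ALT, 2022.

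Y. Xu, A. Zeevi. Bayesian design principles for frequentist sequential learning. ICML, 2023.

A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML, 2020.

T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. Preprint, 2021.

W. Zhang, Z. Fan, J. He, Q. Gu. Achieving constant regret in linear Markov decision processes. arXiv:2404.10745, 2024.

H. Zhou, J. Chen, L. Varshney, A. Jagmohan. Nonstationary reinforcement learning with linear function approximation. TMLR, 2022.

## A PROOF SKETCH OF THEOREM 5.1

The regret is at most $\eta^{-1}\log N$, plus $\lambda$ times the number of misses, plus the sum of the values of (4). Lemma B.1 bounds the misses. By minimax duality, it remains to study one episode under an arbitrary prior.

A mixture of linear MDPs need not be linear, or even Markov. We therefore work with Bellman errors conditioned on the whole history. If a trajectory reveals little about the hypothesis, these errors are small on average over hypotheses (Lemma B.2).

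The forecast makes differences of Bellman errors approximately low-dimensional. After removing outliers, an average bound becomes a uniform bound, at the price of a factor $K$ (Lemma B.3). The approximation error is at most about $1/(KH)$ times the conditional $(1+\alpha)$-norm of the disagreement at the next step. Disagreement therefore grows by only a factor $1+1/H$ per layer (Lemma B.4). Applying this to every upper level set of $V_f(s_1)$ accounts for the outliers (Lemma B.5).

## B FULL PROOF OF THEOREM 5.1

**Lemma B.1** (Few misses)**.** *For any choice of policies, the expected total number of visited misses is at most $(H-1)(1+n_0\,\mathbb E[L(\delta_0)])$, where*
$$n_0=16d\log(1+T)(4d+8\beta)/\delta^2.$$

*Proof.* Fix $h,g,w,w'$. Let $x_i=(w-w')(z_i)$, $\chi_i=\mathbb 1\{|x_i|\ge12\delta_0\}$, and $\bar y_i=\mathbb P_{\mathcal M_i}g(z_i)$. Then
$$Z_i(w,w')=\chi_i\big[x_i^2+2x_i(w'(z_i)-\bar y_i)\big]-2\chi_ix_i(y_i-\bar y_i).$$

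A *window* consists of the episodes in an interval that carry the label of its first episode. Since $|y_i|\le1$, Hoeffding's lemma shows that
$$\exp\Big(\sum_i\big[\tfrac14\chi_ix_i(y_i-\bar y_i)-\tfrac1{32}\chi_ix_i^2\big]\Big)$$
has expectation at most one when the sum is over a window. By a union bound, with probability at least $1-1/T$,
$$\sum_i2\chi_ix_i(y_i-\bar y_i)\le\tfrac14\sum_i\chi_ix_i^2+\beta$$
for all $h,g,w,w'$ and all windows. The complementary event contributes at most $H-1$ expected misses, so assume these inequalities hold.

Fix a stretch with linear kernel $\mathbb P^\circ$. The function $\mathbb P^\circ g/(1+\delta_0)$ belongs to $\mathcal L_h$. Rounding it gives $w_g\in\mathcal W_h$ with $\|w_g-\mathbb P_{\mathcal M_i}g\|_\infty\le3\delta_0$ throughout the stretch. When $\chi_i=1$, we have $6\delta_0|x_i|\le x_i^2/2$. Hence, for every $w$ and every window inside the stretch,
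$$\sum_iZ_i(w,w_g)\ge\tfrac14\sum_i\chi_ix_i^2-\beta.\tag{5}$$

Since $Z_i$ is antisymmetric, $w_g$ survives all these windows. Therefore the current forecast $\hat g$ survives the window of all earlier episodes in the stretch. Taking $w=\hat g$ in (5) gives $\sum_i\chi_ix_i^2\le8\beta$ on that window.

Let $\phi_1,\dots,\phi_n$ be the features of the visited misses in layer $h$ during the stretch. Put $\Sigma_j=I+\sum_{l<j}\phi_l\phi_l^\top$. For the $j$th miss, choose a witnessing test $g$, and let $v$ be the coefficient vector of $\hat g-w_g$. Then
$$|\langle\phi_j,v\rangle|\ge\delta-3\delta_0\ge\delta/2,\qquad\|v\|_{\Sigma_j}^2\le R_0:=4d+8\beta+144n\delta_0^2.$$
Thus $\|\phi_j\|^2_{\Sigma_j^{-1}}\ge\delta^2/(4R_0)$. The determinant identity for rank-one updates yields
$$\frac{n\delta^2}{8R_0}\le\log\det\Sigma_{n+1}\le d\log(1+T).$$
By (3), $8\cdot144\,d\log(1+T)\,\delta_0^2=\delta^2/2$. Rearranging gives $n\le n_0$. Sum over layers and stretches. $\square$

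For the next lemmas, fix an episode, its initial state $s_1$, its forecast, and a finitely supported prior $\nu$ on $\mathcal Z_t$. We use $f$ both for a hypothesis and for its current function. Put $e=\epsilon+\zeta$.

For a policy $\pi$, let $\mathsf P_f$ be the trajectory law given $f$, and let $\bar{\mathsf P}$ be its law under the full prior. Bars denote averages under the full prior, and norms of trajectory functions are taken under $\bar{\mathsf P}$. Let $I(\pi)$ be the mutual information between the hypothesis and the trajectory. Squared Hellinger distance is at most relative entropy, so
$$D_f^2:=\sum_o\Big(\sqrt{\mathsf P_f(o)}-\sqrt{\bar{\mathsf P}(o)}\Big)^2\qquad\text{satisfies}\qquad\mathbb E_{f\sim\nu}D_f^2\le I(\pi).\tag{6}$$
Let $\tau_h$ be the trajectory through $(s_h,a_h)$, and define
$$\xi_{f,h}=f(s_h,a_h)-r_h-V_f(s_{h+1}),\qquad b_{f,h}=\bar{\mathbb E}[\xi_{f,h}\mid\tau_h].$$

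**Lemma B.2.** *For every policy, every $h$, and every $f$ of positive prior probability, $\|b_{f,h}\|_2\le3(e+2D_f)$.*

*Proof.* Drop the subscripts on $b$ and $\xi$, and put $v=\|b\|_2$. Both $|b|$ and $|\xi|$ are at most two. Write $\mathbb E_f$ for expectation under $\mathsf P_f$. The Bellman equation in each MDP paired with $f$ gives $|\mathbb E_f[\xi\mid\tau_h]|\le2e$.

The triangle inequality gives $\sqrt{\mathbb E_fb^2}\le v+2D_f$. For any trajectory function $X$, Cauchy–Schwarz gives
$$|\bar{\mathbb E}X-\mathbb E_fX|\le D_f\Big(\sqrt{\bar{\mathbb E}X^2}+\sqrt{\mathbb E_fX^2}\Big).$$
Take $X=b\xi$, for which $\bar{\mathbb E}X=v^2$. With $z=e+2D_f$,
$$v^2\le2e(v+2D_f)+2D_f(2v+2D_f)\le2zv+z^2.$$
Hence $v\le3z$. $\square$

For hypotheses $f,f'$, a layer $h$, and a scale $c$, choose $g\in\mathcal G_h$ within $\delta$ of $\mathrm{clip}_1((V_f-V_{f'})/c)$. Let $\psi^{h,c}_{f,f'}\in[-2,2]^d$ be the coefficient vector of $f-f'-c\hat g$ on layer $h$.

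**Lemma B.3** (Outlier removal for pairs)**.** *Every distribution $\nu'$ on $\mathcal H_\epsilon$ has a subset $C$ of its support with $\nu'(C)\ge1/2$ and the following property. With $\mu=\nu'(\cdot\mid C)$, for every $f\in C$, every $h,c$, and every feature $\phi$ in layer $h$,*
$$\mathbb E_{f'\sim\mu}\big|\langle\phi,\psi^{h,c}_{f,f'}\rangle\big|\le K\Big(\frac1T+\sqrt{\mathbb E_{f',f''\sim\mu}\langle\phi,\psi^{h,c}_{f',f''}\rangle^2}\Big),$$
*where $f'$ and $f''$ are independent.*

*Proof.* For a subset $C$ of the support, define
$$\Lambda^{h,c}(C)=\frac{I}{dT^2}+\sum_{f,f'\in C}\nu'(f)\nu'(f')\,\psi^{h,c}_{f,f'}(\psi^{h,c}_{f,f'})^\top.$$
Choose $C$ to minimize
$$\sum_{h,c}\log\det\big(dT^2\Lambda^{h,c}(C)\big)-\frac{K^2}2\nu'(C).$$
The sum of log determinants always lies in $[0,K^2/4]$. Comparing with the whole support gives $\nu'(C)\ge1/2$.

Delete $f$ from $C$. Every log determinant weakly decreases. By concavity of $\log\det$, the one indexed by $(h,c)$ decreases by at least
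$$\nu'(f)\sum_{f'\in C}\nu'(f')\,\|\psi^{h,c}_{f,f'}\|^2_{\Lambda^{h,c}(C)^{-1}}.$$
Minimality bounds this by $K^2\nu'(f)/2$. Since $\mu\le2\nu'$, we get $\mathbb E_{f'\sim\mu}\|\psi^{h,c}_{f,f'}\|^2_{\Lambda^{h,c}(C)^{-1}}\le K^2$.

Finally, $\nu'\le\mu$ on $C$ and $\|\phi\|_2^2\le d$, so
$$\|\phi\|^2_{\Lambda^{h,c}(C)}\le T^{-2}+\mathbb E_{f',f''\sim\mu}\langle\phi,\psi^{h,c}_{f',f''}\rangle^2.$$
Cauchy–Schwarz completes the proof. $\square$

**Lemma B.4** (A coarse forecast controls disagreement)**.** *Let $\nu'$ be any distribution on hypotheses of positive prior probability. There is a deterministic Markov policy $\pi$ such that, with $D^2=\mathbb E_{f\sim\nu'}D_f^2$,*
$$\min_{f\in\operatorname{supp}\nu'}V_f(s_1)-\bar V^\pi(s_1)\le\Gamma\Big(D+e+\frac1T\Big)+2H^2\kappa+\lambda\,\overline{\mathrm{miss}}(\pi).$$

*Proof.* Take $C$ and $\mu$ from Lemma B.3. Let $\pi$ be greedy for $\max_{f\in C}f(s,a)$. Along its trajectory, define
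$$\sigma_h=\max_{f,f'\in C}|f-f'|(s_h,a_h)\in[0,1],\qquad\sigma_{H+1}=0.$$
For $f\in C$, both $f(s_h,a_h)$ and $V_f(s_h)$ lie between the minimum and the maximum of $f'(s_h,a_h)$ over $f'\in C$. Therefore, for $f,f'\in C$,
$$|V_f-V_{f'}|(s_h)\le\sigma_h,\qquad V_f(s_h)-f(s_h,a_h)\le\sigma_h.\tag{7}$$

*Step 1: relative accuracy.* Call $\tau_h$ *bad* if the posterior probability that $(s_h,a_h)$ is a miss exceeds $\delta$. By Markov's inequality, $\bar{\mathsf P}(\tau_h\text{ is bad})\le\overline{\mathrm{miss}}(\pi)/\delta$.

Fix a history that is not bad. For every $g\in\mathcal G_h$,
$$\big|\bar{\mathbb E}[g(s_{h+1})\mid\tau_h]-\hat g(s_h,a_h)\big|\le3\delta.\tag{8}$$
Put $U_h=\bar{\mathbb E}[\sigma_{h+1}^{1+\alpha}\mid\tau_h]^{1/(1+\alpha)}$ and $R=\delta^{-1/(1+\alpha)}$. By (3),
$$R^{-\alpha}=\delta R=\frac1{54KH}.$$
Let $c$ be the smallest scale that is at least $\min\{1,RU_h\}$. Then $c\le2RU_h+1/T$. This scale depends on the history but is the same for all pairs of hypotheses.

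For $f,f'\in C$, let $X=(V_f-V_{f'})(s_{h+1})$. By (7),
$$\bar{\mathbb E}\big[|X-\mathrm{clip}_c(X)|\mid\tau_h\big]\le\bar{\mathbb E}\big[\sigma_{h+1}\mathbb 1\{\sigma_{h+1}>c\}\mid\tau_h\big]\le R^{-\alpha}U_h.$$
Indeed, the middle term vanishes if $c=1$. Otherwise it is at most $U_h^{1+\alpha}/c^\alpha$, and $c\ge RU_h$.

By (8) and the accuracy of the net, the conditional mean of $\mathrm{clip}_c(X)$ is within $4\delta c$ of $c\hat g(s_h,a_h)$, where $g$ is the test chosen for $(f,f',h,c)$. Also,
$$b_{f,h}-b_{f',h}=(f-f')(s_h,a_h)-\bar{\mathbb E}[X\mid\tau_h].\tag{9}$$
Together these give
$$\big|b_{f,h}-b_{f',h}-\langle\phi(s_h,a_h),\psi^{h,c}_{f,f'}\rangle\big|\le R^{-\alpha}U_h+4\delta c\le\omega:=\frac{U_h}{6KH}+\frac1T.\tag{10}$$

*Step 2: from average to uniform errors.* Put $\rho_h=(\mathbb E_{f\sim\mu}b_{f,h}^2)^{1/2}$. Use (10) on both sides of Lemma B.3. For every $f\in C$,
$$\big|b_{f,h}-\mathbb E_{f'\sim\mu}b_{f',h}\big|\le\omega+K(1/T+2\rho_h+\omega)\le2K\rho_h+3K\omega.$$
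Since $|\bar{\mathbb E}[X\mid\tau_h]|\le U_h$, equation (9) gives $\sigma_h\le U_h+4K\rho_h+6K\omega$. On bad histories we use $\sigma_h\le1$. Thus, almost surely,
$$\sigma_h\le\Big(1+\frac1H\Big)U_h+4K\rho_h+\frac{6K}T+\mathbb 1\{\tau_h\text{ is bad}\}.\tag{11}$$

*Step 3: recursion.* By the tower property, $\|U_h\|_{1+\alpha}=\|\sigma_{h+1}\|_{1+\alpha}$. Lemma B.2 and $\mu\le2\nu'$ give
$$\|\rho_h\|_{1+\alpha}\le\|\rho_h\|_2\le3e+9D.$$
Let $z=(\overline{\mathrm{miss}}(\pi)/\delta)^{1/(1+\alpha)}$. Take norms in (11) and use $\sum_{j=0}^{H-1}(1+1/H)^j\le2H$ to obtain
$$\|\sigma_h\|_{1+\alpha}\le2H\big[36K(D+e+1/T)+z\big].$$

For each $f$, telescoping gives
$$V_f(s_1)-\bar V^\pi(s_1)=\sum_{h=1}^H\bar{\mathbb E}\big[V_f(s_h)-f(s_h,a_h)+b_{f,h}\big].$$
By (7), the $\mu$-average of this expression is at most
$$\sum_h\big(\|\sigma_h\|_{1+\alpha}+\|\rho_h\|_2\big)\le\Gamma(D+e+1/T)+2H^2z.$$
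Finally, $z\le\kappa+z^{1+\alpha}\kappa^{-\alpha}$, so $2H^2z\le2H^2\kappa+\lambda\,\overline{\mathrm{miss}}(\pi)$. $\square$

**Lemma B.5.** *The minimum of (4) is attained and is at most $2\Gamma\kappa+\frac12\eta\Gamma^2\log T$.*

*Proof.* Use the variables $p(\pi)$ and $y(F,\pi,o)=p(\pi)u(F|\pi,o)$. They range over a polytope. For each $(\mathcal M,F)$, the objective is convex in these variables, because $-p\log(y/p)$ is jointly convex. It is continuous because $q_t/2\le u\le1$. The minimum is therefore attained. By the minimax theorem, it suffices to bound the prior average of the objective for each finitely supported $\nu$, choosing $p$ and $u$ after $\nu$.

Let $u(\cdot|\pi,o)$ be the average of $q_t$ and the posterior $\nu(\cdot|\pi,o)$, with $u=q_t$ on null trajectories. By the arithmetic–geometric mean inequality,
$$\mathbb E\log\frac{u(F|\pi,o)}{q_t(F)}\ge\frac12\mathbb E\log\frac{\nu(F|\pi,o)}{q_t(F)}\ge\frac12I(\pi).$$
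Let $p$ be concentrated on a policy attaining
$$v=\max_\pi\Big[\bar V^\pi(s_1)+\frac{I(\pi)}{2\eta}+\lambda\,\overline{\mathrm{miss}}(\pi)\Big]\ge0.$$
The averaged objective is then at most $\mathbb E_\nu V_f(s_1)+e-v$.

Put $v'=v+\Gamma(e+1/T)+2H^2\kappa$. For $x>0$, let $n(x)=\nu(V_f(s_1)\ge v'+x)$. If $n(x)>0$, apply Lemma B.4 to the hypothesis distribution conditioned on this event. By (6), the resulting policy satisfies
$$\Gamma D\le\Gamma\sqrt{\frac{I(\pi)}{n(x)}}\le\frac{I(\pi)}{2\eta}+\frac{\eta\Gamma^2}{2n(x)}.$$
Lemma B.4 then gives $v'+x\le v'+\eta\Gamma^2/(2n(x))$. Hence $n(x)\le\eta\Gamma^2/(2x)$. Since $n(x)=0$ for $x>1$, integration yields
$$\mathbb E_\nu V_f(s_1)\le v'+\frac1T+\frac12\eta\Gamma^2\log T.$$
The claim follows from $e+1/T\le\kappa$ and $1+2H^2\le\Gamma$. $\square$

*Proof of Theorem 5.1.* Fix $F\in\mathcal H_\epsilon$ within $\epsilon$ of $F^*$. Then $(\mathcal M_t,F)\in\mathcal Z_t$ for all $t$. Evaluate (4) at this pair, apply Lemma B.5, and sum the conditional expectations. Since $\sum_t\log(q_{t+1}(F)/q_t(F))\le\log N$, Lemma B.1 gives
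$$\mathbb E[\mathrm{Regret}(T)]\le\frac{\log N}\eta+2\Gamma\kappa T+\frac12\eta\Gamma^2T\log T+\lambda(H-1)\big(1+n_0\mathbb E[L(\delta_0)]\big).$$
Because $\eta=\kappa/\Gamma$ and $\log N\le\kappa^2T$, the first three terms total at most $\Gamma\kappa T(3+\frac12\log T)$. Here $\Gamma=\mathcal O(H^{5/2}\sqrt d\log(dT))$. For the last term, $\beta=\mathcal O(d\log(dHT/\delta))$ and $1/\delta\le(2dH\log T)^{\mathcal O(1/\alpha)}$. Substitution proves the theorem. $\square$

## C PROOFS OF THE COROLLARIES IN SECTION 5.1

**Fixed values.** The set $\mathcal F$ has an $\epsilon$-net of size $(3/\epsilon)^{dH}$. Take $\epsilon=1/T$ and $M=1$. The two claims of Corollary 5.1 follow from $\alpha=1/2$ and $\alpha=1$, respectively.

**Switches and path length.** We follow the counting argument of [FGTS.LP]. Sequences with at most $S$ switches have a net of size $T^S(3/\epsilon)^{dH(S+1)}$. Taking $\epsilon=1/T$ proves the first claim of Corollary 5.2.

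A sequence of path length $P$ is within $\epsilon/2$ of a sequence with at most $2P/\epsilon$ switches. Hence $\log N=\widetilde{\mathcal O}(dH(1+P/\epsilon))$. Take $\epsilon=\max\{(dHP/T)^{1/3},1/T\}$ to prove the second claim, which is trivial if $\epsilon>1$.

**Total model variation.** Linear MDPs have $Q^*\in\mathcal F$. Backward induction bounds the change in $Q^*$ by $H$ times the sum of the reward and kernel changes. We may therefore take $P=H\Delta$, so that $\kappa\ge\max\{T^{-1/2},(\Delta/T)^{1/3}\}$. With $\alpha=1$, equation (2) bounds the dynamics term by $\mathrm{poly}(d,H,\log T)$ times
$$(1+\Delta)/\kappa\le\sqrt T+\Delta^{2/3}T^{1/3}\le\sqrt T+\Delta^{1/3}T^{2/3}.$$
This proves Corollary 5.3.

**Shared representation.** In each layer, choose a maximum-volume basis among the $M$ task functions. It has at most $k$ elements, and every task has coefficients in $[-1,1]$. Round the basis functions and the coefficients to accuracy $\epsilon/(4k)$. This gives an $\epsilon/2$-cover, and replacing each useful center by a nearby class member gives an $\epsilon$-net. With $\epsilon=1/T$, we obtain $\log N=\widetilde{\mathcal O}(Hk(d+M))$. Corollary 5.4 follows from $L(\delta_0)\le M$. $\square$

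## D LOWER BOUND IN SECTION 5.2

Notation in this appendix is local. We first construct a game in which almost every candidate value function satisfies the same Bellman equation, after averaging over hidden variables. We then convert each outcome of the hidden variables into a linear MDP. Nearly orthogonal guesses and geometrically shrinking values are ideas from Weisz et al. (2021, 2022).

### D.1 THE GAME

A *key* is $w\in\{\pm1\}^n$. Fix a prime $p\in[8n^2,16n^2]$, and put $w[i]=\sum_jw_ji^{j-1}$ for $i\in\mathbb F_p$. Let $\mathrm{agr}(u,w)$ be the fraction of $i$ with $u[i]=w[i]$. For $u\ne w$, it is at most $n/p\le1/(8n)$.

Let $\mathcal U$ be the span of the functions $w\mapsto\mathbb 1\{w[i]=b\}$ and $w\mapsto w_j\mathbb 1\{w[i]=b\}$. It contains the constants and has dimension $\mathcal O(n^5)$. Set
$$\gamma=10^{-4}n^{-4},\qquad v_m=(1-\gamma)^{m/2},\qquad m_*=\lceil4n/\gamma\rceil.$$

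Each position displays data that determine a function $w\mapsto Q_w(a)$ in $\mathcal U$ for every action $a$. Put $V_w=\max_aQ_w(a)$. The *residual* of a move is
$$Q_w(a)-\mathbb E[V_w(\text{next position})\mid\text{displayed history},a].$$
The moves themselves do not depend on any key.

Blocks $m=0,\dots,m_*-1$ each have independent uniform hidden variables
$$i\in\mathbb F_p,\qquad g_b\in\{\pm1\}^n\ (b\in\mathbb F_p),\qquad J,J'\in[n],\qquad z\in\mathbb F_p^n.$$
A block has three parts.

**Guess.** The position displays $Z_m\in\mathcal U$ and a function $Y_m$ on keys, with
$$\max Y_m\le v_m,\qquad\max Y_m-\min Y_m\le v_m\big(1-\tfrac1{8n}\big).\tag{12}$$
Initially $Z_0=0$ and $Y_0=1$. The action is a key $u$, and
$$Q_w(u)=Z_m(w)+Y_m(u)+v_m(\mathrm{agr}(u,w)-1).$$
By (12), $u=w$ is optimal, so $V_w=Z_m(w)+Y_m(w)$. The following positions display $Z_m$, $i$ and $b=u[i]$. Write $\chi(w)=\mathbb 1\{w[i]=b\}$.

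**Stream.** At step $j=1,\dots,n$, the position also displays $x_{j-1}\in\mathbb R^n$, starting from $x_0=0$. The action is $a_j\in\{\pm1\}$, and
$$Q_w(a_j)=Z_m(w)+\frac{v_m\chi(w)}2\Big(1+\langle x_{j-1},w\rangle+\frac{a_jw_j+n-j}n\Big).$$
Consider a base rule that sets $x_j=\frac jna_je_j$ with probability $1/j$, and $x_j=\frac j{j-1}x_{j-1}$ otherwise. Its mean is $x_{j-1}+a_je_j/n$. Define
$$y_j=\frac1n\sum_{l\le j}a_le_l,\qquad\ell_j=1+\frac14\langle g_b,x_j-y_j\rangle\ge\frac12.$$
The actual rule multiplies the base probabilities by $\ell_j/\ell_{j-1}$. This is a probability rule because $\ell_j$ is a martingale under the base rule.

The likelihood ratio of a stream prefix is $\ell_j$, whose average over $g$ is one. Hence the displayed stream follows the base rule. At the end of the stream, the posterior density of $g$ is $\ell_n$, so
$$\mathbb E[g_{b'}\mid\text{history}]=\tfrac14\mathbb 1\{b'=b\}(x_n-y_n).\tag{13}$$

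**Close.** There is one action, with $Q_w=Z_m(w)+\frac12v_m\chi(w)(1+\langle x_n,w\rangle)$. Let
$$X_j=\mathbb 1\{w_j=a_j\},\qquad E=\frac{p\,\mathbb 1\{\sum_{j<J}z_j(w_j-a_j)=0\}-1}{p-1}.$$
The next guess position displays
$$\begin{aligned}Z_{m+1}(w)&=(1-\gamma)Z_m(w)+2v_m\langle g_{w[i]},w\rangle,\\ Y_{m+1}(w)&=v_m\chi(w)\Big[\big(1-\tfrac1{2n}\big)X_J+\tfrac12(1-X_J)X_{J'}E\Big]+\mathrm{clip}_{v_m/(16n)}\big(\gamma Z_m(w)\big).\end{aligned}$$
We have $Y_{m+1}/v_m\in[-\frac2{16n},1-\frac7{16n}]$ and $v_{m+1}/v_m\ge1-\frac1{16n}$. Thus (12) is preserved.

After the last block, one more guess leads to a final position with $Q_w=0$. The game has $H=m_*(n+2)+2=\mathcal O(n^6)$ layers.

**Lemma D.1.** *Define $R_0=Y_m(u)-v_m\le0$ at the guess of each block $m<m_*$, and $R_0=0$ at all other moves. The residual for key $w$ equals $R_0$, except in the following cases:*

1. *a closing move with $(a_1,\dots,a_n)=w$;*
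2. *a closing move with $|\gamma Z_m(w)|>v_m/(16n)$, an event of probability at most $2e^{-3n}$ for each $m$ and $w$;*
3. *the last guess, where the difference is at most $2^{-n}$.*

*Moreover, $|Q_w|\le A$ at all positions, for some $1\le A=\mathcal O(n^5)$.*

*Proof.* After a guess, the next value is $Z_m(w)+v_m\chi(w)$. Since $\mathbb E\chi(w)=\mathrm{agr}(u,w)$, the residual is $R_0$. Stream residuals vanish because the displayed stream follows the base rule.

At a closing move, $J$, $J'$ and $z$ are still uniform and independent. Both $X_J$ and $X_{J'}$ have mean $q=\frac12(1+\langle y_n,w\rangle)$. Given $J$, the mean of $E$ is the indicator that $w$ and $a$ agree before $J$. If $w\ne a$, exactly one index is their first mismatch, so $\mathbb E[(1-X_J)E]=1/n$. The bracket in $Y_{m+1}$ then has mean $q$. If there is no clipping, (13) gives
$$\mathbb E[Z_{m+1}(w)+Y_{m+1}(w)]=Z_m(w)+v_m\chi(w)\big(\tfrac12\langle x_n-y_n,w\rangle+q\big)=Q_w.$$

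Using superscripts for blocks, the recursion for $Z_m$ unrolls to
$$Z_m(w)=2v_{m-1}\sum_{l<m}(1-\gamma)^{(m-1-l)/2}\big\langle g^{(l)}_{w[i^{(l)}]},w\big\rangle.$$
Given the indices $i^{(l)}$, the variable $\gamma Z_m(w)$ is a weighted sum of independent signs. The squared weights total at most $5n\gamma v_m^2$. Hoeffding's inequality bounds the probability in case 2 by $2\exp(-1/(2560n^3\gamma))\le2e^{-3n}$.

The same formula gives $|Z_m|\le4nv_{m-1}/\gamma$. Thus $|Q_w|=\mathcal O(n^5v_m)$ in block $m$. Since $v_{m_*}\le e^{-2n}$, the remaining claims follow for large $n$. $\square$

### D.2 CONVERSION TO LINEAR MDPS

Fix the hidden variables of all blocks. They determine every $Z_m$. After a guess $u$, the next position depends only on $u[i]$. Within a block, the next display can be generated from the current action and the following memory, which can also be updated from these inputs:

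- $b$ and the current $x_j$;
- the running sum $\sum_lg_{b,l}a_l$;
- $a_J$ and $a_{J'}$, once they have been played;
- the running sum $\sum_{l<J}z_la_l$ in $\mathbb F_p$.

This memory has at most $n_1=\mathcal O(p^2n^2)=\mathcal O(n^6)$ values per layer. Encode the attainable values in $\mathbb Z_{n_1}$, decoding unused codes as a default attainable value. Add to the code a hidden uniform shift, drawn independently for each layer, and call the result the *tag*. A state is any pair consisting of a possible display and a tag. Along one trajectory the tags are independent uniform noise, so Lemma D.1 is unchanged.

The features of a game state and action consist of three parts:

- a constant;
- the coefficients of $w\mapsto Q_w(a)$ in a basis of $\mathcal U$;
- the indicator of the pair (tag, action), or, at a guess, all the indicators $\mathbb 1\{u[i]=b\}$.

For every fixed outcome of the hidden variables, the game kernel $\mathbb P^{\rm game}$ is linear in these features at all states. Add absorbing states WIN and LOSE to each layer, each with its own feature coordinate. The dimension is $\mathcal O(n^6)$.

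Rewards occur only in layer $H$. Their means are $1$ at WIN, $0$ at LOSE, and $1/2$ at the final game position. Put $c=1/(12HA)=\Omega(n^{-11})$ and $c_h=c(1-1/H)^{-(h-1)}\le3c$.

For key $w$, a game state in layer $h<H$ follows $\mathbb P^{\rm game}$ with probability $1-1/H$. It moves to WIN with probability
$$\frac1{2H}+c_h\big(Q_w-\mathbb P^{\rm game}V_w\big)\in\Big[0,\frac1H\Big],\tag{14}$$
and otherwise moves to LOSE. Every transition probability is linear in the features.

Define $f_w=\frac12+c_hQ_w$ at game states, $f_w=1$ at WIN, and $f_w=0$ at LOSE. Since $(1-1/H)c_{h+1}=c_h$, equation (14) shows that $f_w$ satisfies the Bellman optimality equation. Thus $Q^*=f_w$ for every outcome of the hidden variables. The initial optimal value is $\frac12+c$.

*Proof of Proposition 5.1.* Draw fresh hidden variables in each of the first $T_0$ episodes, and keep the MDP fixed afterwards.

Define a reference process that runs the same game with the same survival probability, but moves to WIN with probability $\frac1{2H}+c_hR_0$. It does not depend on $w$. Because $R_0\le0$, every algorithm earns at most $T_0/2$ in expectation during its first $T_0$ episodes.

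Survival has constant probability and so reveals nothing about the hidden variables. Given the observed history, the mean of $Q_w-\mathbb P^{\rm game}V_w$ is therefore the residual in Lemma D.1. The process with key $w$ and the reference process have the same conditional law at every move, except in the three listed cases.

Couple the two processes until their first discrepancy. In the reference process, at most $T_0m_*$ keys are streamed. Averaged over uniform $w$, the probability of a discrepancy is at most
$$T_0\big(m_*2^{-n}+2m_*e^{-3n}+2^{-n}\big)\le c/2,$$
for large $n$, since $T_0\le2^{n/2}$.

For some key, the expected reward in these episodes is consequently at most $T_0/2+cT_0/2$. The optimal total is $T_0/2+cT_0$, and later episodes have nonnegative regret. The expected regret is therefore at least $cT_0/2$. By averaging, some fixed sequence of hidden variables attains this bound. $\square$
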